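# The worst-case excess risk in robust estimation of a Gaussian mean under convex constraints

Claude

*Autonomous unpublished manuscript*

The minimax excess risk is the amount by which a fraction $\varepsilon$ of outliers increases the minimax root mean squared error. We determine how large it can be when the mean of a $p$-variate Gaussian distribution with identity covariance is known to lie in a convex set. If $\varepsilon\le 1/32$ is fixed, $n\to\infty$ and $p/n\to\gamma\ge\varepsilon^2$, its largest value over all convex sets is of order
$$\varepsilon^{2/3}\gamma^{1/6}\log^{1/3}(2+\sqrt\gamma/\varepsilon)+\varepsilon\sqrt\gamma .$$
This holds for mean-shift outliers and for arbitrary outliers independent of the inliers. For outliers chosen after seeing the sample, $\varepsilon\sqrt\gamma$ is replaced by $\sqrt{\varepsilon\gamma}$. The upper bounds are nonasymptotic, hold for every star-shaped set, and depend on the set only through its outlier-free minimax risk. The estimators use the knowledge of $\varepsilon$ and are not computationally efficient.

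**Keywords:** Robust estimation, Excess risk, Convex constraints, Minimax estimation.

**AMS subject classification:** 62F35, 62C20.

## 1 Introduction

The order of the minimax risk for estimating a Gaussian mean from contaminated data is now known in great generality. Chen et al. (2018) found it for an unconstrained mean. Prasadan and Neykov (2026) found it under an arbitrary star-shaped constraint, and Peng and Neykov (2026) extended their result up to the breakdown point. These bounds hold up to constant factors, so they cannot distinguish a negligible loss from a doubling of the error.

To measure this loss, Minasyan (2022) introduced the excess risk and asked how fast it vanishes with the contamination rate $\varepsilon$. That paper shows that it tends to zero for group hard thresholding if $p=O(n)$ and $\varepsilon p^{1/4}\log^{1/2}(1/\varepsilon)\to0$. Dalalyan and Minasyan (2022) gave a polynomial-time estimator whose excess risk is at most of order $\sqrt\varepsilon\,\{(p/n)^{1/2}+(p/n)^{1/4}\}+\varepsilon\log^{1/2}(1/\varepsilon)$. Both results concern an unconstrained mean and compare the estimator with the sample mean. Under a general constraint, neither the minimax estimator nor its exact risk is known, even without outliers.

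Here we bound the excess risk for all convex constraints at once, and show that the bound is attained. Let
$$X_i=\mu+\xi_i,\qquad \xi_i\overset{\text{iid}}{\sim}\mathcal N(0,I_p),\qquad \mu\in K\subset\mathbb R^p,$$
and let $o=\lfloor\varepsilon n\rfloor$. The observations $Y_1,\dots,Y_n$ follow one of three increasingly large models. In each of them the contamination may depend on $\mu$.

* **Mean shift (MS)**, the model of Minasyan (2022): $Y_i=X_i+\theta_i$, where the $\theta_i$ are deterministic and at most $o$ of them are nonzero.
* **Oblivious (OB):** $Y_i=X_i$ outside a deterministic set $\mathcal O$ of size at most $o$, and $(Y_i)_{i\in\mathcal O}$ is independent of $(X_i)_{i\notin\mathcal O}$.
* **Adaptive (AD):** $Y_i\ne X_i$ for at most $o$ indices, with no other restriction.

For each model $\bullet$, let
$$R_\bullet(K;n,\varepsilon)=\inf_{\hat\mu}\ \sup\ \big(\mathbb E\|\hat\mu-\mu\|^2\big)^{1/2},$$
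where the supremum is over $\mu\in K$ and over the contaminations allowed by the model. For real $t>0$, let $R(K;t)$ be the analogous minimax risk for one observation from $\mathcal N(\mu,I_p/t)$. We call $t$ the precision. The outlier-free minimax risk and the minimax excess risk are
$$r=R(K;n)\le\sqrt{p/n},\qquad \mathcal E_\bullet(K;n,\varepsilon)=R_\bullet(K;n,\varepsilon)-r .$$

A set is star-shaped if it contains all the segments joining one of its points, the center, to the others. Convex sets and sets of sparse vectors are examples. Rescaling the observation about the center gives
$$R(K;t)^2\le (n/t)\,r^2,\qquad 0<t\le n. \tag{1}$$

Put
$$\Psi(\varepsilon,r)=\varepsilon+\varepsilon^{2/3}r^{1/3}\log^{1/3}(2+r/\varepsilon).$$
Theorem 1 shows that, for all $n$, $p$, $\varepsilon\le1/32$ and all star-shaped $K$,
$$\mathcal E_{\rm MS}\le\mathcal E_{\rm OB}\lesssim\Psi(\varepsilon,r)+\varepsilon r,\qquad \mathcal E_{\rm AD}\lesssim\Psi(\varepsilon,r)+\sqrt\varepsilon\,r. \tag{2}$$
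Theorem 2 shows that convex sets attain these bounds, with $\sqrt\gamma$ in place of $r$, when $p/n\to\gamma\ge\varepsilon^2$. For instance, if $p=n$ is large enough in terms of $\varepsilon$, then
$$\sup_{K\text{ convex}}\mathcal E_{\rm MS}\asymp\sup_{K\text{ convex}}\mathcal E_{\rm OB}\asymp\varepsilon^{2/3}\log^{1/3}(1/\varepsilon),\qquad \sup_{K\text{ convex}}\mathcal E_{\rm AD}\asymp\varepsilon^{1/2}.$$
The excess risk thus separates oblivious from adaptive outliers. For testing a mean, a separation between the two was proved by Canonne et al. (2023). It also follows from (2) that $R_{\rm AD}/r\to1$ along any sequence of star-shaped sets with $\varepsilon/\min(1,r)\to0$.

The exponent $2/3$ comes from a balance of two terms in the squared risk. Giving up a fraction $\delta$ of the precision costs about $\delta r^2$. With this margin, the outliers cost about $\varepsilon^2/\delta^2$, up to a logarithm. We construct a polytope for which this trade-off cannot be avoided.

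Throughout, $C$, $c$ and the constants in $\lesssim$ and $\asymp$ are universal, $B(b,x)$ is a closed Euclidean ball, and $\zeta$ is a standard Gaussian vector independent of everything else. Estimators may use auxiliary randomness, since averaging it out does not increase the risk.

## 2 Stabilization and Trimming

This section establishes the balance just described, with the logarithmic factor $\log(e/\varepsilon)$. We first make an estimator insensitive to perturbations of its input. The construction combines Gaussian sample cloning (Nemirovski, 2000) with $Q$-aggregation (Dai et al., 2012). For the exponent $2/3$, it is essential that the perturbation enters the *squared* loss additively.

A randomized estimator is a Markov kernel $y\mapsto\mathsf P_y$ on $\mathbb R^p$. The vector $w$ in the next lemma is needed only in Section 3. In this section we take $w=0$ and $\vartheta=\omega=0$.

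**Lemma 1.** *Let $0<s\le\sigma$, $\lambda=32\sigma^4/s^2$ and $\alpha=72\sigma^4/s^4$. Suppose that $\mathsf P$ has squared risk at most $r_0^2$ on $K$ at noise variance $\sigma^2+2s^2$. Then there are a measurable map $f$ and functions $F_\mu:\mathbb R^p\to[0,\infty)$, $\mu\in K$, such that $\mathbb EF_\mu(\mu+\sigma\zeta)\le r_0^2$ and*
$$\|f(x+v+w)-\mu\|^2\le F_\mu(x)+\tfrac\alpha2\|v\|^2+2\lambda\vartheta+4\omega . \tag{3}$$
*Here $x,v$ are arbitrary, and $w,\vartheta,\omega$ are any values such that, for every $y$,*
$$e^{-\vartheta}\mathsf P_y\le\mathsf P_{y+w}\le e^{\vartheta}\mathsf P_y\qquad\text{and}\qquad|\langle w,\nu\rangle|\le\omega\ \text{ for $\mathsf P_y$-almost all }\nu. \tag{4}$$

*Proof.* Let $\Pi_z=\mathbb E\,\mathsf P_{z+s\zeta}$. These measures are mutually absolutely continuous. They have finite second moments, because a Gaussian density is bounded by a multiple of any Gaussian density of larger variance. For $z,u\in\mathbb R^p$, let $a=a(z,u)$ minimize the strongly convex function
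$$a\mapsto\tfrac12\|a\|^2+\lambda\log\int\exp\Big\{-\tfrac1\lambda\big(\tfrac12\|\nu\|^2+\langle a-2u,\nu\rangle\big)\Big\}\Pi_z(d\nu).$$
The first-order condition says that $a$ is the mean of the probability measure $\mathsf G\propto e^{-\ell/\lambda}\Pi_z$, where $\ell(\nu)=\|\nu-u\|^2-\frac12\|\nu-a\|^2$. Define
$$f(y)=\mathbb E\,a\big(y+s\zeta,\ y-\sigma^2\zeta/s\big).$$

Fix $\zeta$, and take $y=x+v+w$, $z=y+s\zeta$ and $u=y-\sigma^2\zeta/s$. Let $\Pi=\Pi_{x+s\zeta}$, let $a_*$ be its mean, and put $D=\int\|\nu-a_*\|^2d\mathsf G$. The Gibbs variational principle gives
$$\int\ell\,d\mathsf G+\lambda\,\mathrm{KL}(\mathsf G\|\Pi_z)\le\int\ell\,d\Pi+\lambda\,\mathrm{KL}(\Pi\|\Pi_z).$$
Expanding the squares, we obtain
$$\|a-\mu\|^2\le\int\|\nu-\mu\|^2d\Pi+2\langle a-a_*,u-\mu\rangle-\frac D2+\lambda\big\{\mathrm{KL}(\Pi\|\Pi_z)-\mathrm{KL}(\mathsf G\|\Pi_z)\big\}. \tag{5}$$

By data processing and (4),
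$$\mathrm{KL}(\Pi\|\Pi_z)\le\frac{\|v\|^2}{2s^2}+\vartheta,\qquad \log\int\frac{d\Pi_z}{d\Pi}\,d\Pi_z\le\frac{\|v\|^2}{s^2}+2\vartheta .$$
The second bound and the variational principle yield
$$\mathrm{KL}(\mathsf G\|\Pi)\le2\,\mathrm{KL}(\mathsf G\|\Pi_z)+\|v\|^2/s^2+2\vartheta .$$
Write $u-\mu=\xi+v+w$, where $\xi=x-\mu-\sigma^2\zeta/s$. Then $2\langle a-a_*,v+w\rangle\le D/4+4\|v\|^2+4\omega$. The variational principle also gives
$$2\langle a-a_*,\xi\rangle-\frac D4-\frac\lambda2\mathrm{KL}(\mathsf G\|\Pi)\le\frac\lambda2\log U,$$
where
$$U=\int\exp\Big\{\frac4\lambda\langle\nu-a_*,\xi\rangle-\frac{\|\nu-a_*\|^2}{2\lambda}\Big\}\Pi(d\nu).$$
Insert these bounds in (5) and average over $\zeta$. Jensen's inequality gives (3) with
$$F_\mu(x)=\mathbb E\Big[\int\|\nu-\mu\|^2d\Pi_{x+s\zeta}+\frac\lambda2\log U\Big].$$
The integrand is nonnegative, as the case $v=w=0$ shows. Its expectation is finite, by the density comparison above and the bound $\frac\lambda2\log U\le4\|\xi\|^2$. In particular, $f$ is well defined and has at most linear growth.

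Finally, let $x\sim\mathcal N(\mu,\sigma^2I_p)$. Then $\xi$ is independent of $x+s\zeta$, and its coordinates have variance $\sigma^2+\sigma^4/s^2\le\lambda/16$. Hence $\mathbb EU\le1$ and $\mathbb EF_\mu(x)\le r_0^2$. □

For a measurable function $\phi$, define $Q_\alpha\phi(x)=\inf_z\{\phi(z)+\alpha\|z-x\|^2\}$.

**Lemma 2.** *Let $G_1,\dots,G_N$ be arbitrarily dependent vectors with law $\mathcal N(b,t^2I_p)$, and let each $\phi_k(G_k)$ be integrable. Then*
$$\mathbb E\max_kQ_\alpha\phi_k(G_k)\le\max_k\mathbb E\phi_k(G_k)+2\alpha t^2\log N .$$

*Proof.* The dual form (Bobkov and Götze, 1999) of the transportation inequality of Talagrand (1996) states that $\mathbb E\exp\{Q_{1/2}\phi(\zeta)\}\le\exp\{\mathbb E\phi(\zeta)\}$ whenever $\phi(\zeta)$ is integrable. After rescaling,
$$\mathbb E\exp\{Q_\alpha\phi_k(G_k)/(2\alpha t^2)\}\le\exp\{\mathbb E\phi_k(G_k)/(2\alpha t^2)\}.$$
Sum over $k$ and apply Jensen's inequality. □

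We now define the estimators. Let $\varepsilon=o/n>0$, $16\varepsilon\le\delta\le1/2$ and $m=(1-\delta)n$. Set
$$h=\lfloor\delta n/4\rfloor,\qquad n_1=n-h,\qquad n_2=n_1-2o,$$
$$3s^2=\frac1m-\frac1{n_2},\qquad\sigma^2=\frac1{n_2}+s^2,\qquad t^2=\frac1{n_2}-\frac1{n_1},\qquad\kappa=\frac{s^2}{t^2}.$$
Then $h\ge4o$, $\sigma^2+2s^2=1/m$, $s^2\asymp\delta/n$, $t^2\asymp\varepsilon/n$ and $\kappa\asymp\delta/\varepsilon$. Apply Lemma 1, in which $\alpha\asymp\delta^{-2}$, to an estimator with squared risk at most $r_0^2=R(K;m)^2+\varepsilon^2$. Put
$$g(z)=\mathbb Ef(z+s\zeta),\qquad\Delta(z)=\mathbb E\|f(z+s\zeta)-g(z)\|^2,\qquad\phi_a=\kappa\|g-a\|^2-\Delta .$$

Write $\bar Y_T$ for the mean of the observations indexed by $T$. Let $(\hat S,\hat a)$ minimize
$$J(S,a)=\max_{T\subset S,\ |T|=n_2}Q_\alpha\phi_a(\bar Y_T)$$
over $a\in\mathbb R^p$ and $S\subset\{1,\dots,n_1\}$ with $|S|=n_1-o$. For each $T\subset\hat S$ of size $n_2$, let $z_T$ attain the infimum in $Q_\alpha\phi_{\hat a}(\bar Y_T)$, and put $b_T=g(z_T)$. By (3), the function $(z,a)\mapsto\phi_a(z)+\alpha\|z-y\|^2$ is continuous and coercive, so these minimizers exist and can be chosen measurably. In the adaptive model, our estimator is $\hat a$.

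In the oblivious model, we correct $\hat a$ using the last $h$ observations. Let $u_T$ be the unit vector in the direction of $b_T-\hat a$, or a fixed unit vector if $b_T=\hat a$. Let $\hat q_T$ be the mean of the numbers $\langle Y_i-\hat a,u_T\rangle$, $i>n_1$, after removal of the $o$ largest and the $o$ smallest. With $\hat T$ maximizing $\hat q_T$, define
$$\hat\mu=\hat a+(\hat q_{\hat T}-\tau)_+\,u_{\hat T},\qquad\tau^2=\frac{12\log N}{h},\qquad N=(e/\varepsilon)^{2o}.$$

**Proposition 1.** *For any nonempty $K\subset\mathbb R^p$, with the above parameters and $\mathsf B=\delta^{-2}\varepsilon^2\log(e/\varepsilon)$,*
$$R_{\rm AD}^2\le(1+C\varepsilon/\delta)\,R(K;m)^2+C\mathsf B,\qquad R_{\rm OB}^2\le R(K;m)^2+C\mathsf B .$$

*Proof.* There are at most $N$ subsets $T\subset\{1,\dots,n_1\}$ of size $n_2$, and $\alpha t^2\log N\lesssim\mathsf B$. Let $\bar X$ be the mean of $X_1,\dots,X_{n_1}$. Conditionally on $\bar X$, each $\bar X_T$ has law $\mathcal N(\bar X,t^2I_p)$.

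Let $\bar F(x)=\mathbb EF_\mu(x+s\zeta)$, so that $\mathbb E\bar F(\bar X_T)\le r_0^2$. By (3), for all $x,z$,
$$\|g(z)-\mu\|^2+\Delta(z)\le\bar F(x)+\tfrac\alpha2\|z-x\|^2 .$$
Since $\frac12\|z-x\|^2\le\|z-\bar X_T\|^2+\|x-\bar X_T\|^2$, it follows that, for all $z$ and $T$,
$$\|g(z)-\mu\|^2+\Delta(z)-\alpha\|z-\bar X_T\|^2\le F^*:=\max_{T'}Q_\alpha\bar F(\bar X_{T'}). \tag{6}$$
Lemma 2, applied conditionally on $\bar X$, gives $\mathbb EF^*\le r_0^2+C\mathsf B$.

Next, let $a^*=\mathbb E[g(\bar X_T)\mid\bar X]$, which does not depend on $T$. Conditionally on $\bar X$, the total variance of $f(\bar X_T+s\zeta)$ is $V_1+V_2$, where
$$V_1=\mathbb E\big[\|g(\bar X_T)-a^*\|^2\mid\bar X\big],\qquad V_2=\mathbb E[\Delta(\bar X_T)\mid\bar X].$$
The Hermite expansion gives $V_1\le\frac{t^2}{t^2+s^2}(V_1+V_2)$, that is, $\mathbb E[\phi_{a^*}(\bar X_T)\mid\bar X]\le0$. By Lemma 2, the variable $J^*=\max_TQ_\alpha\phi_{a^*}(\bar X_T)$ satisfies $\mathbb EJ^*\le C\mathsf B$.

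We now intersect the selected set with a clean one, as in Steinhardt et al. (2018). Let $S^*\subset\{1,\dots,n_1\}$ consist of $n_1-o$ inliers. Then $J(\hat S,\hat a)\le J(S^*,a^*)\le J^*$. There is a set $T\subset\hat S\cap S^*$ of size $n_2$, and for this set
$$\kappa\|b_T-\hat a\|^2-\Delta(z_T)+\alpha\|z_T-\bar X_T\|^2\le J^* .$$
Adding (6) at $z=z_T$ cancels the last two terms on the left. Therefore
$$\mathbb E\min_{T\subset\hat S}\big\{\|b_T-\mu\|^2+\kappa\|b_T-\hat a\|^2\big\}\le r_0^2+C\mathsf B. \tag{7}$$
By the Cauchy–Schwarz inequality, $\|\hat a-\mu\|^2$ is at most $1+1/\kappa$ times this minimum. This proves the first claim.

In the oblivious model, we may redraw $X_i$, $i\in\mathcal O$, independently of everything else. Then $(X_i)_{i>n_1}$ is independent of $\hat a$ and of the vectors $u_T$. Put
$$q_T=\langle\mu-\hat a,u_T\rangle,\qquad W=\max_T|\hat q_T-q_T|,\qquad V=(W-\tau)_+ .$$
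Each $\hat q_T$ lies between the smallest and the largest mean of $h-2o$ of the clean values $\langle X_i-\hat a,u_T\rangle$, $i>n_1$. A union bound gives
$$\mathbb P(V>x)\le2N^2e^{-h(\tau+x)^2/4}\le2N^{-1}e^{-hx^2/4}.$$
Since $N\ge n^2$, we get $\mathbb EV^2\le8\varepsilon^2$.

Let $\ell=(\hat q_{\hat T}-\tau)_+$. Fix $T\subset\hat S$ and put $d=\|b_T-\hat a\|$. We have $\ell q_{\hat T}\ge\ell(\ell-V)$ and $q_T\le\ell+2\tau+V$. Consequently,
$$\begin{aligned}\|\hat\mu-\mu\|^2-\|b_T-\mu\|^2&=\ell^2-2\ell q_{\hat T}-d^2+2dq_T\\&\le-(\ell-d)^2+2(\ell-d)V+4d(\tau+V)\\&\le V^2+\kappa d^2+4(\tau+V)^2/\kappa .\end{aligned}$$
As $\tau^2/\kappa\lesssim\mathsf B$, the second claim follows from (7). □

## 3 Clipping and Localization

When $r$ is close to $\varepsilon$, the factor $\log(e/\varepsilon)$ in Proposition 1 is too large. In this range we use another estimator, based on clipped means along finitely many directions. We then prove the upper bound (2).

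The directions come from a discretized prior, as in the soft covering argument of Wyner (1975). Consider one observation $Z\sim\mathcal N(\mu,I_p/m)$. For a prior $\pi$, let $f_\pi$ be the posterior mean, $r_\pi^2(\mu)$ its squared risk, and $P_\pi$ the marginal law of $Z$.

**Lemma 3.** *Let $\pi$ be supported in $B(0,\rho)$, and let $\pi'$ be the empirical measure of $M$ independent draws $\nu_1,\dots,\nu_M$ from $\pi$. Then*
$$\mathbb E\sup_{\|\mu\|\le\rho}|r^2_{\pi'}(\mu)-r_\pi^2(\mu)|\le\frac{16\rho^2e^{5m\rho^2}}{\sqrt M},\qquad\mathbb E\,\mathrm{TV}(P_{\pi'},P_\pi)\le\frac{e^{m\rho^2/2}}{\sqrt M}.$$

*Proof.* Let $L_\nu=\exp(m\langle Z,\nu\rangle-m\|\nu\|^2/2)$, and let $\mathbb E_0$ denote expectation over $Z$ at $\mu=0$. The second bound follows from $\mathbb E_0L_\nu^2\le e^{m\rho^2}$ and the formula for the variance of an average.

For the first, put
$$w_\nu=\frac{L_\nu}{\int L\,d\pi},\qquad A_0=\frac1M\sum_lw_{\nu_l},\qquad A_1=\frac1M\sum_lw_{\nu_l}(\nu_l-f_\pi).$$
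Since $f_{\pi'}-f_\pi=A_1/A_0$, we have $\|f_{\pi'}-f_\pi\|\le\|A_1\|+2\rho|1-A_0|$. Given $Z$, both $A_1$ and $1-A_0$ are averages of independent centered variables. Jensen's inequality gives
$$\mathbb E_0w_\nu^2\le\int\mathbb E_0[L_\nu^2/L_{\nu'}^2]\,\pi(d\nu')\le e^{9m\rho^2}.$$
Hence $\mathbb E\,\mathbb E_0\|f_{\pi'}-f_\pi\|^2\le16\rho^2e^{9m\rho^2}/M$. Finally, by the Cauchy–Schwarz inequality,
$$|r^2_{\pi'}(\mu)-r^2_\pi(\mu)|\le4\rho\,e^{m\rho^2/2}\big(\mathbb E_0\|f_{\pi'}-f_\pi\|^2\big)^{1/2}.\qquad\square$$

**Proposition 2.** *Let $K$ be closed and star-shaped, $\varepsilon=o/n>0$, $\Gamma\ge2$ and $H=2\Gamma^6$. Assume that $\max(r,n^{-1/2})\le\Gamma\varepsilon$ and $\varepsilon H^9\le1$. Then, for $1/\Gamma\le\delta\le1/2$ and $m=(1-\delta)n$,*
$$R_{\rm AD}^2\le R(K;m)^2+C\delta^{-2}\varepsilon^2\log\Gamma .$$

*Proof.* Put $\bar r=\Gamma\varepsilon$, $\rho_1=\Gamma^4\varepsilon$ and $\rho_2=\Gamma^6\varepsilon$. Note that $n\bar r^2\ge1$.

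*Step 1: a pilot estimator.* If $\rho\ge\bar r$ and $\mathcal V\subset K$ is $4\rho$-separated, then
$$|\mathcal V\cap B(b,x)|\le4\exp(n\bar r^2x^2/\rho^2)\qquad\text{for all }b,x. \tag{8}$$
Indeed, at precision $t=n\bar r^2/\rho^2$, inequality (1) provides an estimator $\hat\nu$ with squared risk at most $2\rho^2$. The events $\{\|\hat\nu-\nu\|<2\rho\}$, $\nu\in\mathcal V$, are disjoint, and each has probability at least $1/2$ under its own $\nu$. By the Cauchy–Schwarz inequality, its probability under $b$ is at least $\frac14e^{-t\|\nu-b\|^2}$. This proves (8).

We use a tournament of the type studied by Birgé (2006) and Prasadan and Neykov (2026). Let $\mathcal V$ be a maximal $4A\bar r$-separated subset of $K$, where $A$ is a large constant. Say that $\nu'\in\mathcal V$ challenges $\nu\in\mathcal V$ if at least $n/2$ observations are at least as close to $\nu'$ as to $\nu$. Let $D(\nu)$ be the supremum of the distances from $\nu$ to its challengers, and let $\tilde\mu$ minimize $D$. Of any two points, one challenges the other. Thus $\|\tilde\mu-\nu^*\|\le D(\nu^*)$, where $\nu^*$ is a point of $\mathcal V$ nearest to $\mu$.

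If $x=\|\nu-\nu^*\|\ge16A\bar r$, a clean observation favors $\nu$ with probability at most $\Phi(-x/4)$, where $\Phi$ is the standard normal distribution function. A challenge requires at least $n/2-o$ such observations. For large $A$, its probability is at most $e^{-cnx^2}$, with $c$ independent of $A$. This follows from Hoeffding's inequality for bounded $x$, and from the bound $2^n\Phi(-x/4)^{n/4}$ for large $x$. Summing over dyadic shells by means of (8), we get $\mathbb P(D(\nu^*)>x)\le Ce^{-cnx^2/2}$ for $x\ge16A\bar r$. Hence
$$\mathbb E\|\tilde\mu-\mu\|^4\lesssim\bar r^4. \tag{9}$$

*Step 2: random rounding.* We round $\tilde\mu$ so that the result depends little on the data. For this we use the random partition of Călinescu et al. (2005), analyzed as in Mendel and Naor (2007). Let $\mathcal M$ be a maximal $\rho_2/4$-separated subset of $K$. Give its points independent uniform labels, and draw $\varrho$ uniformly from $[\rho_2/2,\rho_2]$. Let $\hat b$ be the point of $\mathcal M\cap B(\tilde\mu,\varrho)$ with the smallest label.

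Let $\mathcal L$ be the set of points of $\mathcal M\cap B(\mu,\varrho+\rho_1)$ whose label does not exceed any label in $\mathcal M\cap B(\mu,\varrho-\rho_1)$. This set is independent of the data, and $\hat b\in\mathcal L$ on the event $\Omega=\{\|\tilde\mu-\mu\|\le\rho_1\}$.

Write $N(x)=|\mathcal M\cap B(\mu,x)|$. Then $N(\varrho-\rho_1)\ge1$, and (8) gives $\log N(2\rho_2)\lesssim n\bar r^2$. Given $\varrho$, the expected size of $\mathcal L$ is at most $N(\varrho+\rho_1)/N(\varrho-\rho_1)$. Therefore
$$\mathbb E\log|\mathcal L|\le\frac2{\rho_2}\int_{\rho_2/2}^{\rho_2}\log\frac{N(x+\rho_1)}{N(x-\rho_1)}\,dx\le\frac{4\rho_1}{\rho_2}\log N(2\rho_2)\lesssim n\varepsilon^2. \tag{10}$$

*Step 3: local estimators.* Fix $b\in\mathcal M$ and let $K_b=K\cap B(b,H\varepsilon)$. Since $H\varepsilon=2\rho_2$, we have $\mu\in K_b$ for every $b\in\mathcal L$. In this step we translate the coordinates so that $b=0$.

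As $K_b$ is compact, it has a least favorable prior at precision $m$, whose posterior mean is minimax on $K_b$ (Wald, 1950). Apply Lemma 3 with $M=\lceil H^4e^{10nH^2\varepsilon^2}\rceil$. We obtain a prior on points $\nu_1,\dots,\nu_M\in K_b$ whose posterior mean has squared risk at most $R(K;m)^2+16\varepsilon^2$ on $K_b$. Let $\mathsf P_y$ be the law of the average of $j=\lceil H^2\rceil$ independent draws from the posterior given $y$. Its squared risk on $K_b$ is at most $r_0^2=R(K;m)^2+17\varepsilon^2$.

If $\max_l|\langle w,\nu_l\rangle|\le\omega$, shifting $y$ by $w$ changes each posterior probability by a factor between $e^{-2m\omega}$ and $e^{2m\omega}$. Thus (4) holds with $\vartheta=2jm\omega$. Let $f_b$ and $F_{b,\mu}$ be given by Lemma 1 with $\sigma^2=1/n$ and $2s^2=1/m-1/n$. Then $f_b$ takes values in the convex hull of $K_b$, and
$$\alpha\asymp\delta^{-2},\qquad2\lambda\vartheta+4\omega\lesssim H^2\omega/\delta. \tag{11}$$

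Let $\mathcal U_b$ be the set of normalized nonzero averages of $\lceil H^6\rceil$ elements of $\{\pm\nu_l\}$, repetitions being allowed. Then $\log(2+|\mathcal U_b|)\lesssim H^9n\varepsilon^2$. Let $\psi$ be the projection of $\mathbb R$ onto $[-\ell,\ell]$, where $\ell=1+\sqrt{18\log H}$. Define
$$\hat z_b\in\arg\min_z\max_{u\in\mathcal U_b}\Big|\langle z,u\rangle-\frac1n\sum_{i=1}^n\psi(\langle Y_i,u\rangle)\Big|,\qquad\hat\mu_b=f_b(\hat z_b),$$
with an empty maximum equal to zero. The final estimator is $\hat\mu_{\hat b}$.

Now let $\bar X$ be the mean of all $n$ clean observations, let $\chi(x)=x-\psi(x)$, and put
$$W_b=\max_{u\in\mathcal U_b}\Big|\frac1n\sum_{i=1}^n\chi(\langle X_i,u\rangle)\Big|,\qquad\beta_b=2W_b+4\varepsilon\ell .$$
Comparison with $z=\bar X$ shows that $|\langle\hat z_b-\bar X,u\rangle|\le\beta_b$ for all $u\in\mathcal U_b$.

We next use Maurey's sampling argument. Every $a\in\mathcal C=\mathrm{conv}\{\pm\nu_l\}$ is the expectation of an average $a'$ of $\lceil H^6\rceil$ independent random elements of $\{\pm\nu_l\}$, and $\mathbb E\|a'-a\|\le\varepsilon/H^2$. Hence $\langle\hat z_b-\bar X,a\rangle\le\beta_b(\|a\|+\varepsilon/H^2)$. By the bilinear minimax theorem,
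$$\min_{\|v\|\le\beta_b}\ \max_{a\in\mathcal C}\ \langle\hat z_b-\bar X-v,a\rangle\le\beta_b\varepsilon/H^2 .$$
So $\hat z_b=\bar X+v+w$, with $\|v\|\le\beta_b$ and $\max_l|\langle w,\nu_l\rangle|\le\beta_b\varepsilon/H^2$. Apply (3) at an arbitrary $x$, with $\bar X-x+v$ in place of $v$, and optimize over $x$. Together with (11), this gives, for $\mu\in K_b$,
$$\|\hat\mu_b-\mu\|^2\le Q_\alpha F_{b,\mu}(\bar X)+C\delta^{-2}(\beta_b^2+\varepsilon^2). \tag{12}$$

*Step 4: the risk.* Let $\eta=2H^{-9}$ and $G\sim\mathcal N(t,1)$ with $|t|\le H\varepsilon\le1$. Then $\mathbb P(|\chi(G)|>x)\le\eta e^{-x}$ for all $x\ge0$. Also $|\mathbb E\chi(G)|\le\eta|t|$, because this mean vanishes at $t=0$ and has derivative $\mathbb P(|G|>\ell)\le\eta$. By Bernstein's inequality, an average of $n$ independent copies of $\chi(G)$ is within $2\sqrt{\eta x/n}+x/n$ of its mean with probability at least $1-2e^{-x}$. A union bound over $b\in\mathcal L$ and $u\in\mathcal U_b$ yields
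$$\mathbb E\max_{b\in\mathcal L}W_b^2\lesssim\eta^2H^2\varepsilon^2+\eta H^9\varepsilon^2+H^{18}\varepsilon^4\lesssim\varepsilon^2 .$$
Lemma 2, applied conditionally on $\mathcal L$, and (10) give
$$\mathbb E\max_{b\in\mathcal L}Q_\alpha F_{b,\mu}(\bar X)\le r_0^2+\frac{2\alpha}n\,\mathbb E\log|\mathcal L|\le r_0^2+C\delta^{-2}\varepsilon^2 .$$
By (12), the event $\Omega$ contributes at most $r_0^2+C\delta^{-2}\varepsilon^2\log\Gamma$ to the squared risk. Outside $\Omega$,
$$\|\hat\mu_{\hat b}-\mu\|\le\|\tilde\mu-\mu\|+3\rho_2\le4\rho_2\|\tilde\mu-\mu\|^2/\rho_1^2 .$$
By (9), this contributes at most $C\rho_2^2\bar r^4/\rho_1^4=C\varepsilon^2$. □

We can now state the first main result.

**Theorem 1.** *For all $n,p\ge1$, all $0<\varepsilon\le1/32$ and every star-shaped $K\subset\mathbb R^p$, with $r=R(K;n)$,*
$$\mathcal E_{\rm OB}(K;n,\varepsilon)\le C\{\Psi(\varepsilon,r)+\varepsilon r\},\qquad\mathcal E_{\rm AD}(K;n,\varepsilon)\le C\{\Psi(\varepsilon,r)+\sqrt\varepsilon\,r\}.$$

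*Proof.* The cases $o=0$ and $r=0$ are trivial. The bounds increase with $\varepsilon$, so we may assume that $\varepsilon=o/n$. We may also assume that $K$ is closed, because outlier-free risk functions are lower semicontinuous. Take the center of $K$ as the origin, and put
$$G=2+r/\varepsilon,\qquad\delta_0=\min\big\{1/2,\ (\varepsilon^2r^{-2}\log G)^{1/3}\big\}.$$
Then $\delta_0\ge1/G$. If $\delta_0=1/2$, then $r\lesssim\varepsilon$. In all cases, therefore,
$$\delta_0r^2+\delta_0^{-2}\varepsilon^2\log G\lesssim r\Psi+\Psi^2. \tag{13}$$
By (1), $R(K;(1-\delta)n)^2\le(1+2\delta)r^2$ for $\delta\le1/2$. Moreover, a bound $R_\bullet^2\le r^2+C(rA+A^2)$ with $A\ge0$ implies $\mathcal E_\bullet\lesssim A$.

Let $d=\sup_{\mu\in K}\|\mu\|$. The two-point bound on a segment of $K$ gives $r\ge c_1\min(d,n^{-1/2})$, for a universal $c_1\in(0,1]$. Let $k$ be a large universal constant. We distinguish three cases.

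*Case 1: $\varepsilon G^k>1$.* Here $\log(e/\varepsilon)\lesssim\log G$. Apply Proposition 1 with $\delta=\max(\delta_0,16\varepsilon)$ in the oblivious model and $\delta=\max(\delta_0,16\varepsilon,\sqrt\varepsilon)$ in the adaptive model. Both claims follow from (13).

*Case 2: $\varepsilon G^k\le1$ and $\sqrt n\,r\ge c_1/G$.* Then $\max(r,n^{-1/2})\le\Gamma\varepsilon$ with $\Gamma=G^2/c_1$. Since $G\ge2$, we can fix $k$ so that $(2\Gamma^6)^9\le G^k$. Proposition 2 with $\delta=\delta_0$ and (13) give $\mathcal E_{\rm AD}\lesssim\Psi$.

*Case 3: $\sqrt n\,r<c_1/G$.* Then $d\le r/c_1$. Take any estimator $\hat\nu$ with values in $B(0,d)$ in the outlier-free model. The laws of the sample under $0$ and under $\mu$ are at total variation distance at most $\sqrt n\,d/2$. The constant $\mathbb E_0\hat\nu$ therefore satisfies
$$\|\mathbb E_0\hat\nu-\mu\|^2\le\mathbb E_0\|\hat\nu-\mu\|^2\le\mathbb E_\mu\|\hat\nu-\mu\|^2+2\sqrt n\,d^3 .$$
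A constant estimator is unaffected by outliers. Hence $R_{\rm AD}^2\le r^2+C\sqrt n\,r^3\le r^2+C\varepsilon r$. □

## 4 Two-Level Spherical Codes

We now construct a polytope for which the term $\Psi$ is necessary. Each vertex has two blocks of coordinates. The first is a word of a spherical code, which can just be decoded from clean data, but not after a few observations have been shifted. The second is longer, and its norm drops when vertices with different words are mixed. Consequently, the points of the polytope at which clean decoding may fail are easier to estimate in the second block. We use random coding (Shannon, 1959) and the strong converse argument of Wolfowitz (1957).

Fix $\varepsilon\le1/32$ and $\gamma\ge\varepsilon^2$, and let $p_n/n\to\gamma$. For a small universal constant $c_0\le1/2$, set
$$\rho=\frac{\sqrt\gamma}{20},\quad\eta=c_0\varepsilon,\quad L=\frac{4\rho}\eta,\quad\theta=\sqrt{\tfrac13\log L},\quad\delta=\Big(\frac\theta L\Big)^{2/3},\quad a=\frac{\rho\sqrt\delta}4 .$$
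Since $L\ge1/(5c_0)$, we can fix $c_0$ so that
$$\eta\theta=16\delta a,\qquad32\delta e^{\theta^2}\le1,\qquad a^2/\rho\asymp\Psi(\varepsilon,\sqrt\gamma). \tag{14}$$
Let
$$q=\lfloor p_n/2\rfloor,\qquad M=\lfloor e^{na^2(1-7\delta)^2/2}\rfloor,\qquad M'=\lceil e^{11n\rho^2}\rceil .$$
We choose unit vectors $v_j,u_{jl}\in\mathbb R^q$, for $j\le M$ and $l\le M'$. Let $\pi$ be the uniform law on the sphere of radius $\rho$ in $\mathbb R^q$, and let $\pi_j$ be the uniform law on $\{\rho u_{jl}\}_{l\le M'}$. We require the following properties as $n\to\infty$.

(a) $\langle v_j,v_k\rangle\le1/2$ and $\langle u_{jl},u_{kl'}\rangle\le1/2$ whenever $j\ne k$.

(b) For $\xi\sim\mathcal N(0,I_q/n)$,
$$\max_j\mathbb P\Big(\max_{k\ne j}\langle av_j+\xi,v_k\rangle>(1-5\delta)a\Big)\to0 .$$

(c) In the notation of Lemma 3, at precision $n$,
$$\frac1M\sum_j\Big\{\sup_{\|y\|\le\rho}|r^2_{\pi_j}(y)-r_\pi^2(y)|+\mathrm{TV}(P_{\pi_j},P_\pi)\Big\}\to0 .$$

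To see that such vectors exist, draw them independently and uniformly on the sphere, starting with $2M$ vectors $v_j$. The cap $\{u:\langle u,e\rangle>t\}$ around a unit vector $e$ has measure at most $e^{-qt^2/2}$. Since $2\log(MM')\le24n\rho^2$ for large $n$ and $q/n\to200\rho^2$, property (a) holds with probability tending to one.

Next, $\|av_j+\xi\|^2\le(1+\delta)^2q/n$ with probability tending to one. On this event, the probability in (b), averaged over the other words, is at most
$$2M\exp\Big\{-\frac{na^2(1-5\delta)^2}{2(1+\delta)^2}\Big\}\to0 .$$
Keeping the best $M$ words of a typical draw gives (b). Property (c) follows from Lemma 3 and Markov's inequality.

Define
$$K_n=\mathrm{conv}\{(av_j,\rho u_{jl}):j\le M,\ l\le M'\}\subset\mathbb R^{p_n},$$
with an additional zero coordinate if $p_n$ is odd.

**Theorem 2.** *(i) If $0<\varepsilon\le1/32$ is fixed and $p_n/n\to\gamma\in[\varepsilon^2,\infty)$, then*
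$$\liminf_{n\to\infty}\mathcal E_{\rm MS}(K_n;n,\varepsilon)\ge c\,\Psi(\varepsilon,\sqrt\gamma).$$
*(ii) For all $n$, $p$ and $\varepsilon=o/n\in(0,1/2)$,*
$$\mathcal E_{\rm MS}(\mathbb R^p;n,\varepsilon)\ge\tfrac12\varepsilon\sqrt{p/n},\qquad\mathcal E_{\rm AD}(\mathbb R^p;n,\varepsilon)\ge\sqrt{\varepsilon p/n}.$$

*Proof.* (i) Put $\kappa=200/201$. We show that
$$\limsup_nR(K_n;n)^2\le\kappa\rho^2+\frac{a^2}4,\qquad\liminf_nR_{\rm MS}(K_n;n,\varepsilon)^2\ge\kappa\rho^2+\frac{a^2}2. \tag{15}$$
Since $a\le\rho$, the claim then follows from (14).

*Without outliers.* Let $(Z_1,Z_2)$ be the two blocks of the sample mean, and write $\mu=(x,y)$. Estimate $y$ by $(1-\kappa)Z_2$. Estimate $x$ by $av_{\hat\jmath}$, where $\hat\jmath$ maximizes $\langle Z_1,v_j\rangle$. The squared error of the first block never exceeds $4a^2$. Uniformly on $K_n$, the squared risk of the second block is
$$\kappa^2\|y\|^2+(1-\kappa)^2q/n=\kappa\rho^2-\kappa^2(\rho^2-\|y\|^2)+o(1).$$

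Write $\mu$ as a convex combination of the points $(av_j,\rho u_{jl})$, and let $w_j$ be the total weight of those with first index $j$. If $\max_jw_j<1-\delta$, then (a) gives
$$\|y\|^2\le\frac{\rho^2}2\Big(1+\sum_jw_j^2\Big)\le\rho^2(1-\delta/2).$$
As $\kappa^2\rho^2\delta/2\ge4a^2$, the total squared risk is at most $\kappa\rho^2+o(1)$.

If instead $w_j\ge1-\delta$ for some $j$, then $\|x-av_j\|\le2\delta a$. By (b), with probability tending to one uniformly,
$$\langle Z_1,v_j\rangle>(1-3\delta)a\ge\max_{k\ne j}\langle Z_1,v_k\rangle .$$
On this event, the squared error of the first block is at most $4\delta^2a^2\le a^2/4$. This proves the first bound in (15).

*With outliers.* Draw $(J,J')$ uniformly and let $\mu=(av_J,\rho u_{JJ'})$. Independently for each $i$, let $\theta_i=(-\theta v_J,0)$ with probability $\eta$, and $\theta_i=0$ otherwise. There are at most $\varepsilon n$ outliers with probability tending to one. Estimators may be projected onto $K_n$, which makes their loss bounded. It is therefore enough to bound the Bayes risk from below.

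Consider the second block, and reveal $J$. By (c), the Bayes risk of this block is at least that of the prior $\pi$, up to $o(1)$. By rotation invariance, $f_\pi(Z_2)$ is parallel to $Z_2$. Thus, for $y\sim\pi$,
$$\mathbb E\|f_\pi(Z_2)\|^2\le\mathbb E\frac{\langle y,Z_2\rangle^2}{\|Z_2\|^2}\to\frac{\rho^4}{\rho^2+\gamma/2}=(1-\kappa)\rho^2 .$$
The second block therefore contributes at least $\kappa\rho^2-o(1)$.

Now consider the first block. Given $J=j$, its projections on $v_j$ are independent with law $\mathsf Q=(1-\eta)\mathcal N(a,1)+\eta\,\mathcal N(a-\theta,1)$, and the orthogonal components are pure noise. Bounding $\mathrm{KL}(\mathsf Q\|\mathcal N(a,1))$ by the $\chi^2$ divergence and using (14), we get
$$\mathrm{KL}(\mathsf Q\|\mathcal N(0,1))\le\eta^2(e^{\theta^2}-1)+\frac{a^2}2-\eta\theta a\le\frac{a^2}2(1-16\delta).$$
Let $P_j$ be the law of the first block of the sample given $J=j$, and let $P_0$ be its law under pure noise. Put $\Lambda=e^{na^2(1-15\delta)/2}$. Any randomized decoder based on the first block finds $J$ with probability at most
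$$P_1\Big(\frac{dP_1}{dP_0}>\Lambda\Big)+\frac\Lambda M .$$
The first term tends to zero by the law of large numbers. The second does so because $(1-7\delta)^2>1-15\delta$.

Given $J$, the two blocks are independent. By (c), the second can be replaced by a sample independent of $J$, at a cost of $o(1)$ in total variation. Hence the posterior probabilities $\hat w_j$ of $J=j$, given all the data, satisfy $\mathbb E\max_j\hat w_j\to0$. By (a),
$$\mathbb E\Big\|\sum_j\hat w_jv_j\Big\|^2\le\frac12+\frac12\,\mathbb E\max_j\hat w_j=\frac12+o(1).$$
The first block therefore contributes at least $a^2/2-o(1)$. This completes the proof of (15).

(ii) Taking $\theta_i=-\mu$ for $i\le o$ turns these observations into pure noise. Thus $R_{\rm MS}\ge\sqrt{p/(n-o)}$, which gives the first bound.

For the second, draw a set $\mathcal O$ of size $o$ uniformly, let $I$ be its complement, and put
$$Y_i=X_i-\bar X_{\mathcal O}+\bar X_I+\varepsilon^{-1/2}(\bar X_I-\mu),\qquad i\in\mathcal O .$$
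Given $\mathcal O$, the difference $\bar Y_{\mathcal O}-\bar Y_I=\varepsilon^{-1/2}(\bar X_I-\mu)$ is centered Gaussian with covariance $(\frac1o+\frac1{n-o})I_p$. It is independent of the residuals within the two groups. The array $(Y_i-\bar Y)_{i\le n}$ therefore has the same law as for a clean sample, and it is independent of $\mathcal O$. Moreover,
$$\bar Y-\mu=(1+\sqrt\varepsilon)(\bar X_I-\mu)=D_{\mathcal O},\qquad\text{where }D_S=(\sqrt\varepsilon+\varepsilon)(\bar Y_S-\bar Y_{S^c}).$$
The vectors $D_S$, $|S|=o$, are functions of this array, and their average is zero.

Under the prior $\mu=\sqrt T\,\zeta$, the posterior law of $\mu$ gives $\bar Y-D_S$ a weight proportional to $\exp\{-\|\bar Y-D_S\|^2/(2T)\}$. As $T\to\infty$, these weights become uniform almost surely. By Fatou's lemma,
$$R_{\rm AD}^2\ge\mathbb E\|D_{\mathcal O}\|^2=(1+\sqrt\varepsilon)^2\frac p{n-o},$$
which gives the second bound. □

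Since $r\le\sqrt{p/n}$ for every $K$, the two theorems determine the worst case.

**Corollary 1.** *Fix $0<\varepsilon\le1/32$ and let $p_n/n\to\gamma\in[\varepsilon^2,\infty)$. For all sufficiently large $n$,*
$$\sup_K\mathcal E_\bullet(K;n,\varepsilon)\asymp\varepsilon^{2/3}\gamma^{1/6}\log^{1/3}\Big(2+\frac{\sqrt\gamma}\varepsilon\Big)+\begin{cases}\varepsilon\sqrt\gamma,&\bullet\in\{{\rm MS},{\rm OB}\},\\ \sqrt{\varepsilon\gamma},&\bullet={\rm AD},\end{cases}$$
*whether the supremum is taken over the convex or over the star-shaped subsets of $\mathbb R^{p_n}$.*
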